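# A Sign-Magnitude Dichotomy in Trained Wide ReLU + RMSNorm Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In one untrained ReLU + RMSNorm block, sign-flips do $\pi/(\pi-2)$ times the damage of magnitude perturbations (Lei, 2026). We prove that in trained wide networks the asymmetry, measured in information, is all-or-nothing. Take a pre-norm network of width $n$ and fixed depth, trained for a fixed number of steps in the feature-learning scaling.

*The magnitudes alone reveal nothing.* Up to one scale per matrix, the absolute values of the trained hidden weights are indistinguishable in total variation from untrained ones, even when each is read to $n^{1-o(1)}$ bits. This follows from a non-asymptotic theorem for general training procedures, whose delocalization threshold $n^{-3/4}$ is sharp.

*The signs determine the function.* Sign quantization acts like flipping $10.1\%$ of the signs at random, and the damage can be undone without data. The full-precision output is recovered to any accuracy by a fixed linear combination of randomly flipped copies of the sign network.

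The network results hold for arbitrary data if matrix products carry an arbitrarily small fixed noise during training. They hold in exact arithmetic for one pass of SGD over linearly independent inputs.

## 1 Introduction

### 1.1 Problem Statement

Experiments on lottery tickets (Zhou et al., 2019; Oh et al., 2025) and on ternary language models (Ma et al., 2024) suggest that a network keeps what it learns mostly in the signs of its weights. Lei (2026) asked for a rigorous account of this in pre-norm architectures. That paper proves two facts about one Gaussian block. Sign-flips produce $\pi/(\pi-2)\approx2.75$ times the transverse energy of magnitude perturbations, and sign quantization retains a fraction $2/\pi$ of the directional energy.

Both facts concern weights that have learned nothing, and the second leaves $36\%$ of the energy unaccounted for. We study the underlying questions for trained weights:

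- What can be inferred about the training data from the magnitudes?
- How much of the learned function can be recovered from the signs?

Neither answer follows from the update being small. With unit-variance weights, a feature-learning update has Frobenius norm of order $\sqrt n$, and it depends on the very weights to which it is added.

### 1.2 Contributions

1. **A folding theorem.** Taking absolute values destroys the dependence in a delocalized Gaussian vector, even when its covariance is nearly singular (Theorem 1).
2. **Magnitudes are asymptotically independent of the data.** This holds for any symmetric, delocalized procedure that accesses its initial weights through matrix-vector products (Theorem 2). The exponents for delocalization and for precision are optimal (Proposition 2). We verify the hypotheses for deep pre-norm networks (Proposition 1).
3. **A one-parameter law for weight corruption.** A normalized entrywise corruption affects the trained output only through its Bussgang gain (Theorem 3). This makes $\pi/(\pi-2)$ an exchange rate that is valid after training and at every fixed depth.
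4. **Signs determine the function.** Extrapolating in the sign-flip rate removes the quantization error (Theorem 4).

### 1.3 Related Work

**Signs in trained networks.** The evidence of Zhou et al. (2019) and Oh et al. (2025) is empirical. Sakai and Ichikawa (2026) bound the number of sign changes of a single weight. Zhang et al. (2022), Daliri et al. (2024) and Eamaz (2027) analyze networks that are quantized during training. To our knowledge, neither the joint law of trained magnitudes nor data-free recovery of the function from trained signs has been established.

**Unsigned spiked matrices.** The closest mathematical work is by Guionnet et al. (2023) and Mergny et al. (2024). They show that a rank-one signal seen through absolute values must be $n^{1/4}$ times stronger to be estimated. Their signal is independent of the noise. Ours is a function of the noise, and we bound the power of every test.

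**Methods.** Conditioning a Gaussian matrix on adaptive queries is due to Bolthausen (2014) and Bayati and Montanari (2011). It underlies the feature-learning limit of Yang and Hu (2021), whose scaling we use in the form given for Adam by Yang and Littwin (2023). Second moments over sign vectors are familiar from random number partitioning (Borgs et al., 2001). The decomposition of a quantizer into gain and distortion is due to Bussgang (1952). Adding noise and extrapolating backwards is the idea of SIMEX (Cook and Stefanski, 1994) and of zero-noise extrapolation (Temme et al., 2017).

### 1.4 Paper Organization

Section 2 fixes the model. Section 3 gives the conditional law of trained weights. Section 4 states the folding theorem. Section 5 treats magnitudes and Section 6 treats signs. Sections 7–8 give limitations and conclusions. Appendices A–C contain the longer proofs.

## 2 Preliminaries and Notation

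### 2.1 Notation

| Symbol | Definition |
|---|---|
| $\lVert u\rVert_n$ | $\lVert u\rVert/\sqrt n$, the root mean square (RMS) of $u\in\mathbb R^n$ |
| $\hat h=\nu h$ | RMSNorm, with $\nu=(\lVert h\rVert_n^2+\epsilon_0)^{-1/2}$ and $\epsilon_0>0$ fixed |
| $\lvert W\rvert$ | entrywise absolute value |
| $G,\ Z$ | arrays of i.i.d. $N(0,1)$ variables |
| $c,\ C$ | positive constants independent of $n$, varying from line to line |
| w.h.p. | with probability tending to one as $n\to\infty$ |

Hidden matrices are $n\times n$ and act as $u\mapsto Wu/\sqrt n$.

### 2.2 Assumptions on a General Training Procedure

The training set is fixed throughout.

- **(A1)** A fixed number of hidden matrices $W^0_k$ are initialized independently with i.i.d. $N(0,1)$ entries.
- **(A2)** The procedure makes a deterministic number of *queries*, which may grow with $n$. A forward query $u$ returns $W_k^0u/\sqrt n+\eta Z$, and a backward query $g$ returns $(W_k^0)^\top g/\sqrt n+\eta Z$. Here $Z$ is fresh and $\eta\ge0$, with $\eta=0$ meaning exact arithmetic. Queries may depend on earlier answers and on independent side randomness. The answers and the side randomness form the *transcript* $\mathcal T$. The output is $W_k=W_k^0+\Delta_k$, where $\Delta_k$ is a function of $\mathcal T$.
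- **(A3)** The rows and columns of each matrix are indexed by two different layers of neurons. The joint law of the $W_k$ is invariant under permuting the neurons of any layer.

Backpropagation satisfies (A2) whenever the optimizer is a function of past gradients. No smoothness is needed, and attention and gated activations are allowed.

We drop the index $k$ when discussing one matrix. Summing over the queries to that matrix, put
$$\Sigma_f=\tfrac1n\textstyle\sum uu^\top,\quad \Sigma_b=\tfrac1n\sum gg^\top,\quad Q=\Sigma_f(\Sigma_f+\eta^2I)^+,\quad P=\Sigma_b(\Sigma_b+\eta^2I)^+.$$
For $\eta=0$, $Q$ and $P$ are the projections onto the spans of the queries.

- **(A4)** *Delocalization.* With probability at least $1-\delta$, every matrix has $\Delta_{ij}^2\le\kappa$ and $P_{ii},Q_{jj}\le\kappa/\log n$ for all $i,j$. Here $\kappa\ge1/n$.

### 2.3 Assumptions on the Pre-Norm Network

- **(B1)** The depth $L$ and the input dimension are fixed, and inputs satisfy $\|x\|\le1$. With $\alpha\in\{0,1\}$ switching the residual connection off or on,
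$$h_0=W_{\rm in}x,\quad z_l=\frac{U_l\hat h_{l-1}}{\sqrt n},\quad h_l=\alpha h_{l-1}+\frac{V_l\operatorname{ReLU}(z_l)}{\sqrt n},\quad f(x)=\frac{v^\top\hat h_L}{n}.$$
All parameters start i.i.d. $N(0,1)$. The hidden matrices are the $U_l$ and $V_l$.
- **(B2)** Training runs for a fixed number of steps on fixed batches, with a loss satisfying $|\partial_f\ell|\le C(1+|f|)$. Let $\gamma_t$ be the gradient of a parameter at step $t$, multiplied by $n^{3/2}$ for hidden weights and by $n$ otherwise. Hidden weights move by $-n^{-1/2}\Psi_t(\gamma_1,\dots,\gamma_t)$, and other parameters by $-\Psi_t(\gamma_1,\dots,\gamma_t)$. Each tensor has its own fixed rule, with $|\Psi_t|\le C(1+\sum_s|\gamma_s|)$.
- **(B3)** One of the following holds.
  - (a) In training, products with hidden matrices carry noise of a fixed size $\eta>0$, as in (A2).
  - (b) $\eta=0$, the training inputs listed with multiplicity are linearly independent, and the rule for $v$ is linear.

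Assumption (B2) is the maximal-update scaling. It covers SGD, momentum, Adam and frozen tensors.

## 3 Training Leaves a Delocalized Gaussian

**Lemma 1 (Conditional law).** *Assume (A1)–(A2). Given $\mathcal T$, the trained matrices are independent. Each, viewed in $\mathbb R^n\otimes\mathbb R^n$, has law $N(\mu,I-A)$, where $\mu=M+\Delta$ and $M=\mathbb E[W^0\mid\mathcal T]$. The operator $A$ commutes with $I\otimes Q$, and*
$$I\otimes Q\preceq A\preceq I\otimes Q+P\otimes I.\tag{1}$$
*Under (A4), with probability at least $1-\delta-C/n$, we have $\mu_e^2,A_{ee}\le26\kappa$ for every entry $e=(i,j)$ of every matrix.*

*Proof.* Each query is determined by the past, so each answer is a Gaussian linear observation of one matrix. By induction, the conditional law is the same as for non-adaptive queries. Thus $I-A=(I-P)\otimes(I-Q)$ if $\eta=0$, and
$$I-A=(I+\eta^{-2}\Sigma_b\otimes I+\eta^{-2}I\otimes\Sigma_f)^{-1}$$
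if $\eta>0$. Inequality (1) is immediate in the first case. In the second it follows from $\frac y{1+y}\le\frac{x+y}{1+x+y}\le\frac x{1+x}+\frac y{1+y}$.

As answers arrive, the conditional mean of $W^0_e$ is a martingale with conditionally Gaussian increments, whose variances sum to $A_{ee}$. Hence $\mathbb E\exp(\lambda M_e-\lambda^2A_{ee}/2)=1$ for all $\lambda$. Markov's inequality gives
$$\Pr(M_e^2>12\kappa,\ A_{ee}\le2\kappa/\log n)\le2n^{-3}.$$
A union bound finishes the proof. ∎

**Proposition 1 (Training is delocalized).** *Assume (B1)–(B3). Then (A1)–(A3) hold. Moreover, w.h.p. there is a $\mathcal T$-measurable $R\in[1,\infty)^n$ such that*
$$\frac1n\sum_ie^{R_i^2/C}\le C,\qquad|\Delta_{ij}|,|\mu_{ij}|\le\frac{CR_iR_j}{\sqrt n},\qquad P_{ii},Q_{ii}\le\frac{CR_i^2}n,\qquad|v_i|,|(W_{\rm in})_{ia}|\le CR_i.\tag{2}$$
*In particular, (A4) holds with $\kappa=C\log^2n/n$ and $\delta\to0$.*

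The constant depends on the data only through their size, the bounds in (B1)–(B2) and, in case (b), the least singular value of the input matrix. The proof is in Appendix B.

## 4 Folding Destroys Gaussian Dependence

### 4.1 Theorem Statement

**Theorem 1 (Folding).** *Let $X\sim N(\mu,I-A)$ in $\mathbb R^D$, with $0\preceq A\preceq(1-\varepsilon^2)I$ and $0<\varepsilon\le1$. Suppose $\mu_e^2,A_{ee}\le\kappa$ for all $e$, where $\kappa\ge D^{-1/2}$. Let $Y$ have independent centered Gaussian coordinates with $\mathbb EY_e^2=\mathbb EX_e^2$. Then, for an absolute constant $C$,*
$$d_{\rm TV}(|X|,|Y|)\le C\sqrt{D\kappa^3\,(1+\log(1/\varepsilon))}.$$

### 4.2 Proof Sketch

The $\chi^2$ divergence between the folded laws is an average, over random sign vectors, of an explicit Gaussian integral. The logarithm of this average has several terms of order $D\kappa^2$. They cancel exactly because the second moments of $X$ and $Y$ agree. Concentration on the cube controls the rest. The complete proof is in Appendix A.

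The logarithmic dependence on $\varepsilon$ is what lets us treat exact arithmetic, where the conditional law in Lemma 1 is singular.

## 5 Core Result: Magnitudes Are Independent of the Data

### 5.1 Theorem Statement

**Theorem 2 (Trained magnitudes are noise).** *Assume (A1), (A2) and (A4), and let $b\ge5\log_2n$.*

*(a) There is a coupling with standard Gaussian matrices $G_k$, independent of each other and of $\mathcal T$, and there are $\mathcal T$-measurable numbers $|\theta_{k,e}|\le\mu_{k,e}^2+(A_k)_{ee}$, such that*
$$\Pr\Big(\max_{k,e}\Big||W_{k,e}|-\sqrt{1+\theta_{k,e}}\,|G_{k,e}|\Big|>2^{-b}\Big)\le\delta+Cn\kappa^{3/2}\sqrt b.$$

*(b) If (A3) also holds, there is a coupling with independent standard Gaussian matrices $G_k$, and with scalars $\sigma_k>0$ independent of them, such that*
$$\boxed{\Pr\Big(\max_{k,e}\big||W_{k,e}|-\sigma_k|G_{k,e}|\big|>2^{-b}\Big)\le\delta+C\big(n\kappa^{3/2}\sqrt b+n^{3/2}\kappa^2\big).}$$
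*The constant $C$ depends only on the number of matrices.*

The obvious coupling $G=W^0$ matches only about $\frac12\log_2n$ bits of each weight.

### 5.2 Proof

We may assume that the terms after $\delta$ are small, so $\kappa$ is small. Condition on a transcript satisfying the last conclusion of Lemma 1. On other transcripts take $\theta=0$, $\sigma=1$ and an arbitrary coupling. Errors of size $C/n$ are absorbed because $\kappa\ge1/n$.

**Step 1: Smoothing.** Put $\varepsilon=2^{-b}/n$ and
$$W'=\mu+\sqrt{1-\varepsilon^2}\,(W-\mu)+\varepsilon Z.$$
Then $\max_e|W_e'-W_e|\le2^{-b}$ except with probability $C/n$. The covariance of $W'$ is $I-(1-\varepsilon^2)A$.

**Step 2: Folding.** Let $Y$ have independent entries $N(0,1+\theta_e)$, where $\theta_e=\mu_e^2-(1-\varepsilon^2)A_{ee}$. Theorem 1 with $D=n^2$ gives $d_{\rm TV}(|W'|,|Y|)\le Cn\kappa^{3/2}\sqrt b$. The matrices are conditionally independent, so a maximal coupling for each proves (a).

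**Step 3: Hiding the variance profile.** Let $\sigma_k^2$ be the average over $e$ of $1+\theta_{k,e}$. Write $1+\theta_{k,e}=\sigma_k^2(1+\phi_{k,e})$, so that $\sum_e\phi_{k,e}=0$ and $|\phi_{k,e}|\le C\kappa$. Let $\tau$ permute all layers uniformly and independently.

The likelihood ratios of $N(0,1+a)$ and $N(0,1+a')$ with respect to $N(0,1)$ have inner product $(1-aa')^{-1/2}$. Therefore
$$1+\chi^2\big((\tau Y_k/\sigma_k)_k\,\big\|\,(G_k)_k\big)=\mathbb E_\tau\prod_{k,e}(1-\phi_{k,e}\phi_{k,\tau e})^{-1/2}\le e^{Cn^2\kappa^4}\,\mathbb E_\tau e^{S/2},$$
where $S=\sum_{k,e}\phi_{k,e}\phi_{k,\tau e}$.

Rows and columns are permuted independently, so $\tau e$ is uniform and $\mathbb ES=0$. One transposition changes $S$ by at most $Cn\kappa^2$. Reveal the permutations one value at a time. Azuma's bound for this martingale of $O(n)$ steps gives $\mathbb Ee^{S/2}\le\exp(Cn^3\kappa^4)$.

Thus $(\tau Y_k)_k$ is within $Cn^{3/2}\kappa^2$ of $(\sigma_kG_k)_k$ in total variation. This proves (b) for $\tau W$, which by (A3) has the same law as $W$. ∎

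### 5.3 Consequences for Pre-Norm Networks

**Corollary 1.** *Assume (B1)–(B3), and let $b=o(n/\log^6n)$.*

1. *Divide each $|W_k|$ by its RMS entry and round to multiples of $2^{-b}$. The joint law is within $o(1)$ in total variation of the law for an untrained network.*
2. *The orderings of the entries of the $W_k$ by magnitude are within $o(1)$ of independent uniform permutations. In particular, a layerwise magnitude-pruning mask is asymptotically a uniformly random mask.*
3. *Suppose $W_{\rm in}$ and $v$ are frozen and are revealed along with the rounded, unnormalized magnitudes. Every test between two training sets has total error probability bounded away from zero.*

*Proof.* Use Proposition 1, and apply Theorem 2 with $b'=b+5\log_2n$. Its bounds tend to zero, and $\sigma_k\to1$.

The normalized magnitudes of $W$ and $G$ then differ by at most $n2^{-b'}$ w.h.p. Each normalized entry of $G$ has a bounded unimodal density. So the probability that some entry lies that close to a rounding boundary is $O(n^32^{b-b'})=o(1)$. This gives part 1. The probability that two magnitudes of $G$ lie within $4\cdot2^{-b'}$ of each other is $O(n^42^{-b'})=o(1)$. This gives part 2.

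For part 3, use Theorem 2(a) and the same rounding argument. By (1) and (2), $\sum\theta_e^2\le C$ w.h.p. Let $\mathsf P_\theta$ be the centered product Gaussian law with variances $1+\theta_e$. Then
$$\int\frac{d\mathsf P_0}{d\mathsf P_\theta}\,d\mathsf P_0=\prod_e\frac{1+\theta_e}{\sqrt{1+2\theta_e}}\le C,$$
so $\mathsf P_0(\mathcal A)^2\le C\,\mathsf P_\theta(\mathcal A)$ for every event $\mathcal A$, which may depend on $W_{\rm in}$ and $v$. Average over $\mathcal T$. An event with untrained probability at least $1/2$ then has probability at least $c$ under both training sets. Either the acceptance region or the rejection region is such an event. ∎

### 5.4 Sharpness

**Proposition 2.** *In each of the following cases there is a procedure satisfying (A1)–(A4), with $\delta\to0$, for which every coupling as in Theorem 2(b) fails w.h.p.*

1. *$n^{-3/4}\ll\kappa\le n^{-1/2}$ and $b=5\log_2n$.*
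2. *$\kappa=C\log n/n$ and $b=2n$.*

*Proof.* For case 1, make no queries and add $\sqrt\kappa$ to every entry in a random half of the rows. Let $\bar s$ and $\bar v$ be the empirical mean and variance of the squared row norms. The scale-free statistic $n\bar v/(2\bar s^2)$ equals $1+O_P(n^{-1/2})$ for $\sigma G$. A shifted row has squared norm of mean $n(1+\kappa)$ and variance $2n(1+2\kappa)$. So for $W$ the statistic equals $1+n\kappa^2/8+O_P(n^{-1/2})$. These values separate, and entrywise errors of $n^{-5}$ are negligible.

For case 2, make one exact query with the all-ones vector and subtract from each row its mean. Some signed sum of the magnitudes in the first row is then zero. If the coupling succeeds, comparing norms forces $\sigma\ge1/2$ w.h.p. Some signed sum of the first row of $G$ is then at most $2n2^{-b}$ in absolute value. This has probability $O(n2^{n-b})=o(1)$. ∎

Case 1 shows how outlier channels make magnitudes informative.

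## 6 Application: Signs Determine the Function

### 6.1 A One-Parameter Law

A *channel* is a measurable function $q(w,\xi)$ with $|q|\le C(1+|w|+|\xi|)$. For independent standard Gaussians $w,\xi$, we require $\mathbb Eq=0$ and $\mathbb Eq^2=1$. Its *Bussgang gain* is $\rho(q)=\mathbb E[wq]$.

Let $f_q$ be the trained network with each hidden weight $W_e$ replaced by $q(W_e,\xi_e)$, where the $\xi_e$ are fresh standard Gaussians. The embedding and the readout stay in full precision.

**Theorem 3 (Only the gain matters).** *Assume (B1)–(B3) and fix an input $x$. There is a $\mathcal T$-measurable function $F_n:[-1,1]\to\mathbb R$ such that, for every channel $q$,*
$$f_q(x)-F_n(\rho(q))\xrightarrow{P}0.$$

The proof is in Appendix C. Flipping signs at rate $p$ has gain $1-2p$. Every channel is therefore equivalent to sign-flips at rate $(1-\rho)/2$.

| Corruption, rescaled to unit variance | Gain $\rho$ | Equivalent flip rate |
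|---|---|---|
| Sign quantization | $\sqrt{2/\pi}$ | $10.1\%$ |
| Ternary rounding, threshold $\frac12\sqrt{2/\pi}$ | $0.887$ | $5.6\%$ |
| $w+a\operatorname{sign}(w)$, with $a^2=4p$ | $\dfrac{1+a\sqrt{2/\pi}}{(1+2a\sqrt{2/\pi}+a^2)^{1/2}}$ | $\dfrac{\pi-2}{\pi}\,p+O(p^{3/2})$ |

The last row is the norm-matched magnitude perturbation of Lei (2026). As an exchange rate, $\pi/(\pi-2)$ is unchanged by training, depth and residual connections.

### 6.2 Theorem Statement

Let $f^{(p)}$ be the network whose hidden weights are $\operatorname{sign}(W_e)$, each flipped independently with probability $p$.

**Theorem 4 (Recovery from signs).** *Assume (B1)–(B3). For every $\zeta>0$ there are finitely many rates $p_j\in[0,\frac12]$ and real coefficients $c_j$ such that, for each input $x$,*
$$\Pr\Big(\Big|f(x)-\sum_jc_jf^{(p_j)}(x)\Big|>\zeta\ \text{ and }\ \|W_{\rm in}x\|_n\ge\zeta\Big)\to0.$$
*The $p_j$ and $c_j$ depend only on $\zeta$, the architecture and the constant in (2).*

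The excluded case is harmless. If $\|W_{\rm in}x\|_n<\zeta$, then $|f(x)|\le C\zeta$ w.h.p., and one can output zero.

### 6.3 Proof

We use the following lemma, proved in Appendix C.

**Lemma 2 (Uniform analyticity).** *Fix $\rho_1\in(0,1)$. If (2) holds and $\|W_{\rm in}x\|_n\ge\zeta$, then $F_n$ extends holomorphically to the complex $r$-neighborhood $\Omega$ of $[0,\rho_1]$, with $|F_n|\le C$ there. The constants $r>0$ and $C$ do not depend on $n$, $x$ or $\mathcal T$.*

**Step 1: Approaching gain one.** The channel $q=\rho w+\sqrt{1-\rho^2}\,\xi$ has gain $\rho$. W.h.p., $\|W\|_{\rm op}\le C\sqrt n$ and $\|q(W)-W\|_{\rm op}\le C\sqrt{(1-\rho)n}$. ReLU and RMSNorm are Lipschitz, so $|f_q(x)-f(x)|\le C\sqrt{1-\rho}$. By Theorem 3 we can fix $\rho_1\in(\sqrt{2/\pi},1)$ such that $|F_n(\rho_1)-f(x)|\le\zeta/3$ w.h.p.

**Step 2: Extrapolation.** Point evaluations are continuous on the Hilbert space of square-integrable holomorphic functions on $\Omega$. A function vanishing on $[0,\sqrt{2/\pi}]$ is zero. Hence evaluations at points of this interval span a dense subspace of the dual.

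Approximate evaluation at $\rho_1$ in the dual norm. This gives $\rho'_j\in[0,\sqrt{2/\pi}]$ and $c_j$ such that
$$\Big|F(\rho_1)-\sum_jc_jF(\rho_j')\Big|\le\zeta/3$$
for every holomorphic $F$ with $|F|\le C$ on $\Omega$. Since $F_n$ is real on $[0,\rho_1]$, we may replace the $c_j$ by their real parts.

**Step 3: Combining.** Choose $p_j$ with $(1-2p_j)\sqrt{2/\pi}=\rho_j'$. Theorem 3 gives $f^{(p_j)}(x)-F_n(\rho_j')\to0$ in probability. ∎

### 6.4 Intuition: A Negative Flip Rate

Quantization sets the gain to $\sqrt{2/\pi}$, and extra flips reach every smaller gain. These values determine the analytic function $F_n$. The full-precision network sits at gain one, which corresponds to the flip rate $(1-\sqrt{\pi/2})/2\approx-12.7\%$.

## 7 Discussion

### 7.1 Rigor Levels

Theorems 1 and 2 are non-asymptotic. The results under (B1)–(B3) are limits in width at fixed depth and training length. All are proved in full. Beyond textbook facts, the only external result used is inequality (5) in Appendix A.

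### 7.2 Limitations

1. **Training length.** Language models see far more tokens than their width. We make no claim in that regime.
2. **Magnitudes alone.** Theorem 2 says nothing about magnitudes seen together with signs. A pruning mask can still be useful when applied to the signed initial weights, as in Zhou et al. (2019).
3. **Model class.** We assume Gaussian initialization and no weight decay. The results concern the hidden matrices only.
4. **Conditioning.** The coefficients in Theorem 4 may be very large. The theorem shows that the information is present in the signs. It does not give a practical quantizer.

## 8 Conclusion

### 8.1 Summary

In a wide feature-learning network, the hidden magnitudes are statistically those of an untrained network, up to scale. The hidden signs, together with the embedding and the readout, determine the learned function. When those two tensors are frozen the contrast is direct: signs recover the function, while magnitudes cannot even reliably tell two training sets apart.

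### 8.2 Open Problems

| # | Problem |
|---|---|
| O1 | Find the training length at which magnitudes begin to reveal the data. |
| O2 | Treat repeated inputs in exact arithmetic. |
| O3 | Find the best rate of recovery from signs. |

## Appendix A: Complete Proof of Theorem 1

Put $\beta=D\kappa^3$ and $\Lambda=1+\log(1/\varepsilon)$. We may assume $\Lambda\beta\le c$ for a small absolute constant $c$. Since $D\kappa^2\ge1$, we also have $\Lambda\kappa\le c$.

**Step A1: Rescaling.** Let $\theta_e=\mu_e^2-A_{ee}$, and divide coordinate $e$ by $\sqrt{1+\theta_e}$. Then $Y$ becomes standard Gaussian, and $X$ becomes $N(m,\Sigma)$ with $\Sigma=I-T$ and $T=H+\operatorname{diag}(d)$, where
$$m_e=\frac{\mu_e}{\sqrt{1+\theta_e}},\qquad H_{ef}=\frac{A_{ef}}{\sqrt{(1+\theta_e)(1+\theta_f)}},\qquad d_e=\frac{\theta_e}{1+\theta_e}=m_e^2-H_{ee}.$$
We have $m_e^2,H_{ee},|d_e|\le2\kappa$ and $0\preceq H\preceq(1-\varepsilon^2)(I-\operatorname{diag}d)$.

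**Step A2: The second moment.** Let $\psi$ be the density of $N(m,\Sigma)$ with respect to the standard Gaussian measure $\gamma$. For $s$ uniform on $\{\pm1\}^D$ and $S=\operatorname{diag}(s)$, the folded likelihood ratio is $\mathbb E_s\psi(Sx)$. Hence
$$1+\chi^2=\mathbb E_sJ(s),\qquad J(s)=\int\psi(x)\psi(Sx)\,d\gamma(x).$$
We claim that
$$J(s)=|\det(T+S)\det(T-S)|^{-1/2}\exp\big(m^\top(T+S)^{-1}m\big).\tag{3}$$

Let $\Pi_\pm=(I\pm S)/2$ and $\Gamma=\Sigma^{-1}+S\Sigma^{-1}S-I$. The matrix $\Gamma$ is positive definite because $\Sigma\prec2I$. It is block diagonal, with blocks $2(\Sigma^{-1})_{\pm\pm}-I$. Gaussian integration gives
$$J=(\det\Sigma)^{-1}(\det\Gamma)^{-1/2}\exp\big(2m^\top\Sigma^{-1}\Pi_+\Gamma^{-1}\Pi_+\Sigma^{-1}m-m^\top\Sigma^{-1}m\big).$$
Now $T\pm S=2\Pi_\pm-\Sigma$. Thus $|\det(T\pm S)|=\det\Sigma\cdot\det\Gamma_{\pm\pm}$, and the Woodbury identity gives
$$(T+S)^{-1}=2\Sigma^{-1}\Pi_+\Gamma^{-1}\Pi_+\Sigma^{-1}-\Sigma^{-1}.$$
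This proves (3).

**Step A3: A polynomial upper bound.** Let $h_e$ be the columns of $H^{1/2}$, so $\|h_e\|^2=H_{ee}$. Define
$$r_e=\frac{s_e-d_e}{1-d_e^2}=\frac1{d_e+s_e},\qquad r_e'=\frac{-s_e-d_e}{1-d_e^2}=\frac1{d_e-s_e},$$
$$B=\sum_er_eh_eh_e^\top,\qquad B'=\sum_er'_eh_eh_e^\top,\qquad w=\sum_er_em_eh_e.$$
All of these are affine in $s$. Since $r_e,r_e'\ge-1/(1-d_e)$, Step A1 shows that the spectra of $B$ and $B'$ lie in $[-1+\varepsilon^2,2]$. By the determinant and Woodbury identities, (3) becomes
$$J=\frac{\exp\big(\sum_er_em_e^2-w^\top(I+B)^{-1}w\big)}{\big[\prod_e(1-d_e^2)\,\det(I+B)\det(I+B')\big]^{1/2}}.$$

On that interval, $-(1+x)^{-1}\le-1+x$ and $-\log(1+x)\le-x+\frac{x^2}2-\frac{x^3}3+C\Lambda x^4$. Put $a_e=m_e^2/(1-d_e^2)$. Then
$$-\tfrac12\operatorname{tr}(B+B')=\sum_eH_{ee}d_e+O(\beta),\qquad\sum_er_em_e^2=\sum_ea_es_e-\sum_em_e^2d_e+O(\beta).$$
Using $d_e=m_e^2-H_{ee}$, we obtain
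$$\log J\le\sum_ea_es_e-\tfrac12\sum_ed_e^2+\Phi+C\Lambda\operatorname{tr}(B^4+B'^4)+C\beta,$$
where
$$\Phi=\tfrac14\operatorname{tr}(B^2+B'^2)-\tfrac16\operatorname{tr}(B^3+B'^3)-\|w\|^2+w^\top Bw.$$

**Step A4: Tilting and cancellation.** Let $\tilde{\mathbb E}$ be expectation under the product law proportional to $\exp(\sum a_es_e)$. Its normalizer is $\prod\cosh a_e\le\exp(\frac12\sum m_e^4+C\beta)$.

Under this law, $r_e=\bar r_e+\xi_e$ with $|\bar r_e|\le C\kappa$. The $\xi_e$ are independent, centered and bounded, with variance $1+O(\kappa)$. Split $B=\bar B+B^\circ$ and $w=\bar w+w^\circ$ accordingly. Since $\operatorname{tr}H^2\le CD\kappa$,
$$\|\bar B\|_{\rm op}\le C\kappa,\qquad\|\bar B\|_F^2\le C\beta,\qquad\|\bar w\|^2\le C\beta.$$
It follows that
$$\tilde{\mathbb E}\operatorname{tr}B^2=\sum H_{ee}^2+O(\beta),\qquad\tilde{\mathbb E}\|w\|^2=\sum m_e^2H_{ee}+O(\beta),$$
$$\tilde{\mathbb E}\operatorname{tr}B^3=\operatorname{tr}\bar B^3+3\tilde{\mathbb E}\operatorname{tr}\big(\bar B(B^\circ)^2\big)+\sum\tilde{\mathbb E}\xi_e^3\,H_{ee}^3=O(\beta),$$
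$$\tilde{\mathbb E}\,w^\top Bw=\tilde{\mathbb E}\,w^\top\bar Bw+2\sum\tilde{\mathbb E}\xi_e^2\,(h_e^\top\bar w)m_eH_{ee}+\sum\tilde{\mathbb E}\xi_e^3\,m_e^2H_{ee}^2=O(\beta).$$
The middle sum in the last line is bounded by Cauchy–Schwarz. The same trace estimates hold for $B'$.

So $\tilde{\mathbb E}\Phi=\sum(\frac12H_{ee}^2-m_e^2H_{ee})+O(\beta)$. The leading terms cancel, because $\frac12m_e^4-\frac12d_e^2+\frac12H_{ee}^2-m_e^2H_{ee}=0$. Hence
$$\mathbb E_sJ\le e^{C\beta}\,\tilde{\mathbb E}\exp\big(\Phi-\tilde{\mathbb E}\Phi+C\Lambda\operatorname{tr}(B^4+B'^4)\big).\tag{4}$$

**Step A5: Four self-bounding quantities.** For a function $F$ on the cube, let $V(F)=\sum_e(F(s)-F(s^e))_+^2$, where $s^e$ is $s$ with coordinate $e$ flipped. For any product law, the exponential Efron–Stein inequality (Boucheron et al., 2003, Theorem 2, with $\lambda=1$ and $\theta=\frac12$) gives
$$\tilde{\mathbb E}e^{F-\tilde{\mathbb E}F}\le\tilde{\mathbb E}e^{2V(F)}.\tag{5}$$
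If $F\ge0$ and $V(F)\le aF$, then (5) applied to $\lambda F$ and Jensen's inequality give
$$\log\tilde{\mathbb E}e^{\lambda F}\le2\lambda\tilde{\mathbb E}F\qquad\text{for }0\le\lambda\le1/(4a).\tag{6}$$

Let $y=H^{1/2}w$, so $y_e=h_e^\top w$. Set
$$F_1=\operatorname{tr}(B^2+B'^2),\quad F_2=\|w\|^2,\quad F_3=\operatorname{tr}(B^4+B'^4),\quad F_4=\sum_ey_e^4.$$
These are convex in $s$, so $V(F_j)\le4\|\nabla F_j\|^2$. For symmetric $N$,
$$\sum_e(h_e^\top Nh_e)^2\le2\kappa\operatorname{tr}(N^2H)\le C\kappa\|N\|_F^2.\tag{7}$$
With $\|B\|_{\rm op},\|B'\|_{\rm op}\le2$, this gives $V(F_j)\le C\kappa F_j$ for $j=1,3$. Also $V(F_2)\le C\sum m_e^2y_e^2\le C\kappa F_2$. Finally, $\max y_e^2\le2\kappa\|w\|^2\le CD\kappa^2$, so $V(F_4)\le C\kappa\sum y_e^6\le C\beta F_4$.

Step A4 gives $\tilde{\mathbb E}F_1,\tilde{\mathbb E}F_2\le CD\kappa^2$. Pairing indices gives
$$\tilde{\mathbb E}\operatorname{tr}(B^\circ)^4\le C\sum_{e,f}(H_{ee}H_{ff}H_{ef}^2+H_{ef}^4)\le C\beta,$$
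so $\tilde{\mathbb E}F_3\le C\beta$. Similarly,
$$\tilde{\mathbb E}F_4\le C\|\bar w\|^4+C\sum_e\Big(\sum_fH_{ef}^2m_f^2\Big)^2\le C\beta.$$

**Step A6: Assembly.** Flipping $s_e$ adds $th_eh_e^\top$ to $B$ and $tm_eh_e$ to $w$, with $|t|\le3$. Up to a constant factor, the resulting changes are bounded as follows.

| Term | Change |
|---|---|
| $\operatorname{tr}B^2$ | $\lvert h_e^\top Bh_e\rvert+\kappa^2$ |
| $\operatorname{tr}B^3$ | $\lvert h_e^\top B^2h_e\rvert+\kappa^2$ |
| $\lVert w\rVert^2$ | $\lvert m_ey_e\rvert+\kappa^2$ |
| $w^\top Bw$ | $\lvert m_eh_e^\top Bw\rvert+y_e^2+\kappa^2$ |

The terms with $B'$ behave in the same way. By (7),
$$V(\Phi)\le C(\kappa F_1+\kappa F_2+F_4+\beta).$$
Apply Cauchy–Schwarz to (4), then (5), then Hölder's inequality and (6). The conditions on $\lambda$ hold because $\Lambda\kappa$ and $\beta$ are small. The result is $1+\chi^2\le e^{C\Lambda\beta}$. Since $d_{\rm TV}\le\frac12\sqrt{\chi^2}$, the theorem follows. ∎

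## Appendix B: Complete Proof of Proposition 1

Process the examples one at a time, and backpropagate $f$ itself. The loss derivative is a scalar applied afterwards. With $\nu_l$ the RMSNorm factor of $h_l$, the backward pass is
$$g_L=\nu_L(v-f\hat h_L),\qquad g_l'=\mathbf 1_{z_l>0}\odot\frac{V_l^\top g_l}{\sqrt n},\qquad g_{l-1}=\alpha g_l+\nu_{l-1}\Big(I-\frac{\hat h_{l-1}\hat h_{l-1}^\top}n\Big)\frac{U_l^\top g_l'}{\sqrt n}.$$
The rescaled gradients of $f$ are $g_l\operatorname{ReLU}(z_l)^\top$, $g'_l\hat h_{l-1}^\top$, $g_0x^\top$ and $\hat h_L$.

A product with $W^0+\Delta$ needs one query, so (A2) holds. The updates commute with permutations of the stream and of each hidden layer, so (A3) holds. W.h.p. $\|W^0\|_{\rm op}\le3\sqrt n$. By induction, all computed vectors then have bounded RMS, $f$ is bounded, $\nu_l\ge c$, and $\|\Delta\|_F\le C\sqrt n$.

**Step B1: Non-degeneracy in exact arithmetic.** Assume (B3)(b). The rule for $v$ is linear, so $g_L$ is a combination, with bounded coefficients, of the initial readout $v^0$ and the vectors $\hat h_L$ seen so far. We use those vectors as the backward queries to $V_L$. This does not change the trained weights.

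Call a query *new* if it has RMS distance at least $c$ from the span of the earlier queries of the same type to the same matrix. We show that all queries are new w.h.p. Each normalized Gram matrix of queries then has a bounded inverse.

We use one fact, which follows from $\chi^2$ concentration.

(∗) Suppose a vector is conditionally Gaussian with covariance $s^2\Pi$, where $s\ge c$ and $\Pi$ is a projection of bounded corank. Then w.h.p. it has RMS distance at least $c/2$ from any previously determined subspace of bounded dimension.

By Lemma 1, (∗) applies to the answer to a new query.

*Forward pass.* Reveal the initial embedding only through its products with the inputs. The current input is outside the span of the earlier ones, so (∗) shows that $\hat h_0$ is new.

Suppose $\hat h_{l-1}$ is new. Let $\mathcal D$ be the set of units of block $l$ that were inactive on all earlier examples. Inductively, $|\mathcal D|\ge cn$. Earlier backward queries to $U_l$ vanish on $\mathcal D$. So, given the past, the coordinates of $z_l$ in $\mathcal D$ are independent Gaussians with a common variance in $[c,1]$. At least half of them have bounded mean, because $\|M\|_{\rm op}\le2\|W^0\|_{\rm op}$.

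Hence a positive fraction of $\mathcal D$ stays inactive, and the set $\mathcal I=\{i\in\mathcal D:z_{l,i}\ge1\}$ has size at least $cn$. Earlier forward queries to $V_l$ vanish on $\mathcal I$, so $\operatorname{ReLU}(z_l)$ is new. By (∗), $\hat h_l$ is new. For $l=L$ this is as a backward query to $V_L$.

*Backward pass.* The coefficient of $v^0$ in $g_L$ is $\nu_L$, so $\|g_L\|_n\ge c$. Suppose $\|g_l\|_n\ge c$.

For each fixed set $\mathcal I_0$, the event $\mathcal I=\mathcal I_0$ is unaffected by the columns of $V_l^0$ indexed by $\mathcal I_0$. On that event, $g_l$ depends on those columns only through one linear combination, formed in the current forward pass. Condition on this combination and on all other randomness. Then $V_l^\top g_l/\sqrt n$, restricted to $\mathcal I$, is Gaussian with covariance $\|g_l\|_n^2$ times a projection of corank one.

So $g'_l$ has squared norm at least $cn$ on $\mathcal I$, where the earlier backward queries to $U_l$ vanish. Thus $g'_l$ is new. Apply (∗) to $U_l^\top g'_l/\sqrt n$, adding $g_l$ and $\hat h_{l-1}$ to the subspace. This shows that $g_{l-1}$ is new, and in particular $\|g_{l-1}\|_n\ge c$.

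**Step B2: The conditional mean.** Suppose all queries and answers so far are bounded entrywise by a vector $R\ge1$ with $\|R\|_n\le C$. We claim
$$P_{ii},Q_{ii}\le CR_i^2/n,\qquad|M_{ij}|\le CR_iR_j/\sqrt n.\tag{8}$$
The second bound is preserved under multiplication, on either side, by a matrix with entries $O(R_iR_j/n)$.

In case (b), Step B1 gives $Q=\sum c_{st}u_su_t^\top/n$ with bounded coefficients, and similarly for $P$. Then $M=W^0Q+PW^0-PW^0Q$ yields (8).

In case (a), $Q\preceq\eta^{-2}\Sigma_f$ and $P\preceq\eta^{-2}\Sigma_b$, which gives the first bound. Writing $y$ and $y'$ for the forward and backward answers, the normal equations are
$$\eta^2M+\Sigma_bM+M\Sigma_f=Y,\qquad Y=n^{-1/2}\Big(\sum yu^\top+\sum gy'^\top\Big).$$
So $M=\int_0^\infty e^{-\eta^2t}e^{-t\Sigma_b}Ye^{-t\Sigma_f}\,dt$. Since $0\preceq I-e^{-t\Sigma_f}\preceq t\Sigma_f$, the entries of $I-e^{-t\Sigma_f}$ are $O(tR_iR_j/n)$. The same holds for $\Sigma_b$. This yields (8).

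**Step B3: Induction over queries.** Call a random vector $u$ *tame* if, for some $C$, $n^{-1}\sum e^{u_i^2/C}\le C$ w.h.p. Finite sums of absolute values of tame vectors are tame.

Let $R$ be one plus the sum of the absolute values of $v^0$, the columns of the initial embedding, and all queries and answers so far. Suppose $R$ is tame. By (B2) and the formulas for the two passes, $|\Delta_{ij}|\le CR_iR_j/\sqrt n$, and every vector computed up to the next query is bounded entrywise by $CR$.

By (8), the conditional mean of the next answer is also bounded by $CR$. Its centered part $\xi$ is conditionally Gaussian with covariance at most $CI$. Choose a conditionally independent centered Gaussian $\xi'$ so that $\xi\pm\xi'$ both have law $N(0,CI)$. Both are tame by the law of large numbers, so their average $\xi$ is tame.

The number of queries is fixed, so the induction proves (2). Finally, (2) implies $\max R_i^2\le C\log n$, which gives (A4). ∎

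## Appendix C: Complete Proofs of Theorem 3 and Lemma 2

Condition on a transcript satisfying (2), and let $\kappa=C\log^2n/n$. All estimates are uniform over such transcripts. Note that $\|\mu\|_F^2\le Cn$ and $\operatorname{tr}P,\operatorname{tr}Q\le C$.

**Step C1: One matrix.** Let $u$ be deterministic and $\rho=\rho(q)$. We prove
$$\mathbb E\|q(W)u/\sqrt n\|_n^2\le C\|u\|_n^2.\tag{9}$$
If also $n^{-1}\sum u_j^4\le C$, we construct a coupling with
$$\mathbb E\Big\|\frac{q(W)u}{\sqrt n}-\frac{\rho\mu u}{\sqrt n}-tZ\Big\|_n^2\to0,\qquad t^2=\|u\|_n^2-\frac{\rho^2u^\top Qu}n.\tag{10}$$

Write $W=\mu+(I-A)^{1/2}G$ and $q(w,\xi)=\rho w+\varphi(w,\xi)$. Put $\bar\varphi=\mathbb E_\xi\varphi$. For a scalar standard Gaussian $Z$, we have $\mathbb E\bar\varphi(Z)=\mathbb EZ\bar\varphi(Z)=0$.

*The distortion.* Fix a row $i$ and let $D_j=\varphi(W_{ij},\xi_{ij})-\varphi(G_{ij},\xi_{ij})$. The entry $W_{ij}$ has mean $m=O(\sqrt\kappa)$ and standard deviation $s=1-O(\kappa)$. Gaussian expectations are smooth in $(m,s)$, so
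$$\mathbb E\bar\varphi(m+sZ)=O(\kappa),\qquad\mathbb EZ\bar\varphi(m+sZ)=O(\sqrt\kappa).$$
Since $0\preceq I-(I-A)^{1/2}\preceq A$, entries of $W$ or $G$ at distinct positions have correlation $O(\kappa)$. In the Hermite expansion of a covariance between the corresponding values of $\varphi$, the linear term is $O(\sqrt\kappa\cdot\sqrt\kappa\cdot\kappa)$ and the remaining terms total $O(\kappa^2)$. Thus $\mathbb ED_jD_{j'}=O(\kappa^2)$ for $j\ne j'$.

Also $\mathbb ED_j^2\to0$. To see this, approximate $\varphi$ in Gaussian $L^4$ by a Lipschitz function. Then use that $\mathbb E(W_{ij}-G_{ij})^2\to0$, and that the density of $W_{ij}$ relative to $N(0,1)$ is bounded in $L^2$. Therefore
$$\mathbb E\Big(n^{-1/2}\sum_jD_ju_j\Big)^2\le(o(1)+Cn\kappa^2)\|u\|_n^2=o(1)\|u\|_n^2.$$

*The linear part.* By (1) and commutativity,
$$\big((I-A)^{1/2}-I\otimes(I-Q)^{1/2}\big)^2\preceq P\otimes I.$$
Let $\tilde u=(I-Q)^{1/2}u$. Replacing $(W-\mu)u/\sqrt n$ by $G\tilde u/\sqrt n$ then costs at most $\|u\|_n^2\operatorname{tr}P/n$ in mean squared RMS.

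*The limit.* Apart from $\rho\mu u/\sqrt n$, what remains has i.i.d. centered coordinates
$$n^{-1/2}\sum_j\big(\rho G_{ij}\tilde u_j+\varphi(G_{ij},\xi_{ij})u_j\big).$$
Their variance is $\rho^2\|\tilde u\|_n^2+(1-\rho^2)\|u\|_n^2=t^2$. This proves (9).

For (10), note that $|\tilde u_j-u_j|\le Q_{jj}^{1/2}\|u\|\le CR_j$. So the fourth moments of the summands total $O(1/n)$. By Lyapunov's theorem and uniform integrability, the quadratic Wasserstein distance from each coordinate to $N(0,t^2)$ tends to zero. Coupling row by row proves (10).

**Step C2: The recursion.** Now let $u$ be random and independent of $W$. Suppose its coordinates are uniformly Lipschitz functions of independent standard Gaussians, one each, with means $|\bar u_i|\le CR_i$. Let $e=\mathbb E\|u\|_n^2$.

The fourth-moment condition holds w.h.p., and $\|u\|_n^2-e\to0$ in probability. Both $\mu(u-\bar u)/\sqrt n$ and $Q^{1/2}(u-\bar u)$ have mean squared RMS $O(1/n)$. By (10), $q(W)u/\sqrt n$ is therefore RMS-close to a deterministic vector plus fresh isotropic Gaussian noise. The vector and the noise variance are
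$$\mathcal L_W(\bar u,e)=\big(\rho\mu\bar u/\sqrt n,\ \ e-\rho^2\bar u^\top Q\bar u/n\big).$$

Start from $m_0=W_{\rm in}x$ and $s_0=0$, and put $\bar\nu_l=(m_l^\top m_l/n+s_l^2+\epsilon_0)^{-1/2}$. For $l=1,\dots,L$, define
$$(\bar z,t^2)=\mathcal L_{U_l}(\bar\nu_{l-1}m_{l-1},\,1-\epsilon_0\bar\nu_{l-1}^2),$$
$$\bar a_i=\mathbb E\operatorname{ReLU}(\bar z_i+tZ),\qquad e=\frac1n\sum_i\mathbb E\operatorname{ReLU}(\bar z_i+tZ)^2,$$
$$(\bar y,\tau^2)=\mathcal L_{V_l}(\bar a,e),\qquad m_l=\alpha m_{l-1}+\bar y,\qquad s_l^2=\alpha^2s_{l-1}^2+\tau^2.$$

By induction, the stream of $f_q$ after block $l$ is within $o_P(1)$ in RMS of $m_l+s_lZ$. Indeed, each matrix is conditionally independent of its input by Lemma 1. Inequality (9) lets us replace that input by its approximation, and ReLU and RMSNorm are Lipschitz.

Finally $v^\top Z/n\to0$ in probability. So Theorem 3 holds with $F_n(\rho)=\bar\nu_Lv^\top m_L/n$. ∎

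**Step C3: Analyticity.** First take real $\rho\in[0,\rho_1]$. We have $\|m_0\|_n^2\ge\zeta^2$. Suppose $\|m_{l-1}\|_n^2+s_{l-1}^2\ge c$. Since $Q\preceq I$,
$$t^2\ge(1-\rho_1^2)(1-\epsilon_0\bar\nu_{l-1}^2)\ge c.$$
At least half of the $\bar z_i$ are bounded, so $e\ge c$. Hence $s_l^2\ge(1-\rho_1^2)e\ge c$. Thus $t\ge c$ in every block.

Call a scalar function of $\rho$ *regular* if it is real on $[0,\rho_1]$ and has a bounded holomorphic extension to a neighborhood, with both the neighborhood and the bound uniform. Call a vector regular if the same holds with bound $CR_i$ in coordinate $i$.

By (2), regularity is preserved by sums, multiplication by regular scalars, the pairing $u^\top w/n$, and the matrices $\mu/\sqrt n$ and $Q$. It is also preserved by real powers of a scalar that is bounded below on $[0,\rho_1]$, after shrinking the neighborhood using Cauchy's estimate.

Only the ReLU remains. Suppose $\bar z$ and $t$ are regular, so $w=\bar z/t$ is regular. By Cauchy's estimate, $|\operatorname{Im}w_i|\le CrR_i$ on the $r$-neighborhood, for all small $r$. For $j=1,2$,
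$$\mathbb E\operatorname{ReLU}(\bar z_i+tZ)^j=t^jS_j(w_i),\qquad S_j(w)=\frac1{\sqrt{2\pi}}\int_0^\infty y^je^{-(y-w)^2/2}\,dy.$$
The function $S_j$ is entire, and $|S_j(w)|\le C(1+|w|)^je^{(\operatorname{Im}w)^2/2}$.

The vector $\bar a$ enters the recursion only through $\mu\bar a/\sqrt n$ and $\bar a^\top Q\bar a/n$. These two quantities and $e$ are regular as soon as $n^{-1}\sum_iR_i^2e^{Cr^2R_i^2}\le C$. By (2), this holds for small $r$. Induction over the blocks shows that $F_n$ is regular, which is Lemma 2. ∎
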